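# How much does condensing cost the nearest neighbour rule? – A square-root law in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart's condensed nearest neighbour rule cycles through the training data and stores a point only if the points already stored misclassify it. In 1968 Hart asked how much of the sample this rule keeps and how much accuracy it loses. We determine both quantities in high dimensions. For every distribution on $\mathbb R^d$ with a density, we find their large-sample values up to an error that tends to zero as $d\to\infty$, uniformly over distributions. With two classes, the first pass stores a fraction $\mathbb E\sqrt{\eta_1(X)\eta_2(X)}$ of the sample, where $\eta_a$ are the class posteriors. The later passes obey an explicit delay equation. For label noise of small rate $p$, the final rule stores a fraction of about $\sqrt{2p}$ and has risk about $\sqrt{p/2}$, whereas the uncondensed rule has risk about $2p$. The Cover–Hart bound $2R^*$ is thus replaced by $\sqrt{2R^*}$, and the exponent is sharp. Voting among three neighbours improves the exponent to $2/3$.

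## 1. Introduction

The nearest neighbour (NN) rule has asymptotic risk at most twice the Bayes risk $R^*$, whatever the dimension [3]. Its drawback is that it stores the entire sample. Hart [11] proposed a remedy with no parameters: go through the sample repeatedly, and keep only the points on which the current classifier errs. The result still classifies every training point correctly. This *condensed nearest neighbour rule* is the standard baseline for prototype selection, and its first pass is the online learner known as IB2 [1].

Hart ended his note by asking for the expected reduction in storage and the expected increase in risk. He also asked what happens if a vote of three neighbours is used throughout. The difficulty is that the store is a biased subsample, in which each point is selected by all earlier selections. The question we address is:

> *How many points does Hart's rule keep, and does the Cover–Hart guarantee survive?*

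We answer it in the limit of high dimension. The main tool is a reflection argument. It shows that the nearest sample points of a typical location appear in an almost uniformly random order, even conditionally on the sample. The NN rule on *any* subset of positive local density therefore behaves, after local averaging, like a random draw from the stored points nearby. This gives a closed equation for the local composition of the store. An energy estimate then shows that the composition does not fluctuate in space.

## 2. Main results

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,q\}$, with the Euclidean distance on $\mathbb R^d$. Put
$$\eta_a(x)=\mathbb P(Y=a\mid X=x),\qquad r(x)=1-\max_a\eta_a(x),\qquad R^*=\mathbb E\,r(X).$$
Run Hart's rule (Definition 3.1) on $n$ independent copies of $(X,Y)$. Let $S_n^1$ be the store after one pass and $S_n$ the final store. Let $L_n$ be the error probability of the final classifier, given the sample.

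For a probability vector $\eta$ with at least two positive entries, let $\beta=\beta(\eta)$ be the unique positive root of
$$\sum_{a=1}^q\frac{\eta_a}{\beta+\eta_a}=1. \tag{2.1}$$
Otherwise set $\beta(\eta)=0$. For two classes, $\beta(\eta)=\sqrt{\eta_1\eta_2}$.

**Theorem 2.1 (Limit law for one pass).** *For every $q\ge2$ there is a sequence $\epsilon_d\to0$ such that, for every $d$ and every distribution for which $X$ has a density,*
$$\limsup_{n\to\infty}\ \mathbb E\left|\frac{|S_n^1|}{n}-\mathbb E\,\beta(\eta(X))\right|\le\epsilon_d .$$

**Remark 2.2 (Interpretation of Theorem 2.1).** The ratio $|S_n^1|/n$ is also the online mistake rate of IB2. For two classes its limit is the Bhattacharyya bound $\mathbb E\sqrt{\eta_1\eta_2}$. The learner that stores every point has mistake rate $\mathbb E[2\eta_1\eta_2]$.

The second theorem concerns the complete algorithm. The functions $\sigma$ and $g$ in it are given by the delay equation of Definition 3.3, and do not depend on $d$.

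**Theorem 2.3 (Storage and risk of Hart's rule).** *For every $q\ge2$ there is a sequence $\epsilon_d\to0$ such that, for every $d$ and every distribution for which $X$ has a density,*
$$\limsup_{n\to\infty}\ \mathbb E\left|\frac{|S_n|}{n}-\mathbb E\,\sigma(\eta(X))\right|\le\epsilon_d,\qquad
\limsup_{n\to\infty}\ \mathbb E\,\big|L_n-\mathbb E\,g(\eta(X))\big|\le\epsilon_d .$$
*The functions $\sigma$ and $g$ satisfy*
$$\beta\le\sigma,\qquad \frac\sigma2\le g\le\sigma,\qquad \sigma g\le1-\sum_a\eta_a^2, \tag{2.2}$$
*and, for $\eta=(1-p,p)$ and $p\to0$,*
$$\sigma(\eta)\sim\sqrt{2p},\qquad g(\eta)\sim\sqrt{p/2}. \tag{2.3}$$

**Remark 2.4 (Interpretation of Theorem 2.3).** By (2.2) we have $g^2\le1-\sum_a\eta_a^2\le2r$. Jensen's inequality gives
$$\limsup_{n\to\infty}\mathbb EL_n\le\sqrt{2R^*}+\epsilon_d .$$
Conversely, take any density and any measurable binary labelling, and flip each label with probability $p$, so that $R^*=p$. For small $p$ and sufficiently large $d$, the asymptotic risk is close to $\sqrt{R^*/2}$. Hence no bound $C(R^*)^\alpha$ with $\alpha>1/2$ holds in all dimensions.

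The third theorem treats Hart's variant in which every prediction, during and after training, is a majority vote.

**Theorem 2.5 (Condensing with votes).** *Let $q=2$, and use the majority vote of the $\ell$ nearest stored points, where $\ell$ is odd. Put $\gamma=(\ell+1)/(\ell+3)$. There are $c,C>0$ and $\epsilon_d\to0$, depending only on $\ell$, with the following property. Whenever $X$ has a density, both $Z_n=|S_n|/n$ and $Z_n=L_n$ satisfy*
$$c\,\mathbb E[r(X)^\gamma]-\epsilon_d\le\liminf_{n\to\infty}\mathbb EZ_n\le\limsup_{n\to\infty}\mathbb EZ_n\le C\,\mathbb E[r(X)^\gamma]+\epsilon_d .$$

### 2.1. Scope of the results

No regularity of the density or of the posteriors is assumed. The sample size tends to infinity before the dimension does, and we obtain no rate for $\epsilon_d$. The exact limits in a fixed dimension, and distributions without a density, are not covered.

### 2.2. Related work

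***Guarantees for condensing:*** The closest result is due to E. Christiansen [2], who views Hart's rule as a kernel perceptron and bounds the store by a margin of the training set. He notes that the online store grows linearly when classes overlap. Theorem 2.1 identifies the slope. Size guarantees for other condensing algorithms are given by L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch [7] and by A. Flores-Velazco and D. Mount [6]. We know of no published result that identifies the limiting storage or risk of Hart's rule under noise.

***Consistency of prototype rules:*** Rules that choose or relabel their prototypes differently can be Bayes consistent; see [5, Chapter 19] and [9, 10]. Consistency without label noise is studied for weighted condensing in [8], and for the online NN rule by S. Dasgupta and G. So [4].

***Related techniques:*** The limit "first $n$, then $d$" was used for NN graphs by C. Newman, Y. Rinott and A. Tversky [12], and for minimal spanning trees by M. Penrose [15]. Lemma 6.2 is close in spirit to the invariance results for competing particles in [16]. Claim 1 in Section 8 follows the differential equation method [17]. The energy in Section 7 resembles the one in the perceptron convergence proof [13]. The near-positivity of high-dimensional averaging operators is familiar from the study of distance-avoiding sets [14].

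## 3. Definitions

**Definition 3.1 (Hart's rule).** Start with an empty store. Visit the unstored sample points in their given order, and store each one that is misclassified by its nearest stored point. An empty store misclassifies everything. Repeat, in the same order, until a whole pass stores nothing. In the voting variant, a store with fewer than $\ell$ points misclassifies everything.

We run the rule in continuous time. Give the sample points independent phases $u_i$, uniform on $[0,1)$, and visit point $i$ at times $u_i,u_i+1,u_i+2,\dots$. Sorting by the phases does not change the law of the sample. Let $T_i\le\infty$ be the time at which point $i$ is stored, and let $S(t)$ be the set of points with $T_i<t$. Let $h_t(z)$ be the label that $S(t)$ predicts at $z$, with $h_t=0$ while the store is too small to predict. Thus $S_n^1=S(1)$ and $S_n=S(\infty)$. Distance ties have measure zero and are ignored.

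**Definition 3.2 (Exposure).** For a location $z$ and a label $a$, let
$$I_a(z,t)=\mathbf 1\{h_t(z)\ne a,\ \ h_{t-j}(z)=a\text{ for }j=1,\dots,\lfloor t\rfloor\},\qquad A_a(z,t)=\int_0^tI_a(z,u)\,du .$$

A point at $z$ with label $a$ and phase $t\bmod1$ is stored at time $t$ exactly when $I_a(z,t)=1$. Each phase contributes at most once, so
$$0\le A_a\le1,\qquad\text{and}\qquad h_\infty(z)\ne a\ \Longrightarrow\ A_a(z,\infty)=1. \tag{3.1}$$

**Definition 3.3 (The limit equation).** Let $s_1,\dots,s_q$ be nondecreasing functions that vanish for $t\le0$, and write $s=\sum_as_a$. Wherever the denominators are positive, put
$$\theta_a(t)=\frac{\sum_{b\ne a}\big(s_b(t)-s_b(t-1)\big)}{s(t)},\qquad
\Psi_a(t;s)=\theta_a(t)\prod_{j=1}^{\lfloor t\rfloor}\big(1-\theta_a(t-j)\big).$$
Given $\eta$ with $\beta=\beta(\eta)>0$, let $\pi_a=\eta_a/(\beta+\eta_a)$. The *limit equation*, for continuous functions $s_a$, is
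$$s_a(t)=\beta\pi_at\quad(0\le t\le1),\qquad s_a'(t)=\eta_a\Psi_a(t;s)\quad(t>1,\ t\notin\mathbb Z). \tag{3.2}$$
We define
$$\sigma(\eta)=s(\infty),\qquad g(\eta)=\sum_a\eta_a\left(1-\frac{s_a(\infty)}{s(\infty)}\right).$$
If $\beta(\eta)=0$, we set $\sigma(\eta)=g(\eta)=0$.

## 4. Properties of the limit equation

**Proposition 4.1.** *Equation (3.2) has a unique nondecreasing solution, and (2.2) and (2.3) hold.*

*Proof.* Assume $\beta>0$, and suppose the solution is known up to an integer $m\ge1$. On $[m,m+1]$, equation (3.2) is an ordinary differential equation. In the region $\{s_b\ge s_b(m)\text{ for all }b\}$ its right-hand side is bounded and nonnegative. It is also Lipschitz there, because $s\ge\beta$. This gives existence and uniqueness.

We have $\sum_a\pi_a=1$ and $\beta\pi_a=\eta_a(1-\pi_a)$, so the differential equation also holds on $(0,1)$. Summing it over the times with a given phase gives
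$$s_a(\infty)=\eta_a\int_0^1\Big(1-\prod_{j\ge0}\big(1-\theta_a(u+j)\big)\Big)\,du\le\eta_a. \tag{4.1}$$
Since $1-\theta_a(t)=\big(s_a(t)+\sum_{b\ne a}s_b(t-1)\big)/s(t)$ and $s_a(t-1)\le s_a(t)$, induction on $\lfloor t\rfloor$ shows that
$$\prod_{j=0}^{\lfloor t\rfloor}\big(1-\theta_a(t-j)\big)\le \frac{s_a(t)}{s(t)}.$$
Hence $s_a(\infty)\ge\eta_a(1-s_a(\infty)/\sigma)$, and summing over $a$ gives $g\le\sigma$. Also $\sigma\ge s(1)=\beta$. Bounding the product in $\Psi_a$ by one and using (4.1), we obtain
$$\frac{\sigma^2}2=\int_0^\infty ss'\,dt\le\sum_a\eta_a\sum_{b\ne a}s_b(\infty)=\sigma g\le\sum_a\eta_a(1-\eta_a).$$
This proves (2.2).

Now let $\eta=(1-p,p)$. On $(0,2)$ the product in $\Psi_1$ is at least $\pi_1$, and $s_2(1)=p\pi_1$. Therefore
$$p(1-p)\pi_1^2\le(1-p)\pi_1\int_1^2s_2\,dt\le\int_0^2ss_1'\,dt\le\frac{\sigma^2}2\le\sigma g\le p+p\sigma. \tag{4.2}$$
As $p\to0$ we have $\pi_1\to1$ and $\sigma\to0$. Thus $\sigma^2/2\sim\sigma g\sim p$, which is (2.3). ∎

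**Example 4.2.** Take label noise $p=0.01$. The NN rule has asymptotic risk $0.0198$. In the high-dimensional limit, the first pass errs at rate $\beta\approx0.0995$. By (4.2), the complete rule has $\sigma>0.127$ and $g>0.063$, so condensing more than triples the risk.

## 5. Reduction to a cube

Write $f$ for the density of $X$, put $f_a(x)=f(x)\eta_a(x)$, and let $|Q|$ be the volume of a set $Q$. From now on, $\eta$ without an argument is a fixed probability vector.

**Definition 5.1 (Admissible sequence).** A *configuration* in dimension $d$ consists of a distribution with a density, a sample size $n$, and a cube $Q$ of side at least $d^2$. A sequence of configurations is *admissible with limit $\eta$* if $d\to\infty$ and
$$\frac{\sqrt n}{|Q|}\to0,\qquad \frac1{|Q|}\int_Q\sum_a|nf_a-\eta_a|\to0. \tag{5.1}$$

So the sample has intensity close to one in $Q$, and labels with law close to $\eta$. The local versions $Z(Q)$ of the quantities $Z_n=|S_n^1|/n,\ |S_n|/n,\ L_n$ are, respectively,
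$$\frac{|S(1)\cap Q|}{|Q|},\qquad\frac{|S(\infty)\cap Q|}{|Q|},\qquad\frac1{|Q|}\int_Q\sum_anf_a\,\mathbf 1\{h_\infty\ne a\}.$$

**Lemma 5.2 (From cubes to distributions).** *Let $\Phi^-\le\Phi^+$ be continuous functions on the probability simplex. Suppose that*
$$\mathbb E\operatorname{dist}\big(Z(Q),[\Phi^-(\eta),\Phi^+(\eta)]\big)\to0 \tag{5.2}$$
*for every $\eta$ and every admissible sequence with limit $\eta$. Then there are $\epsilon_d\to0$ such that, whenever $X$ has a density on $\mathbb R^d$,*
$$\limsup_{n\to\infty}\mathbb E\operatorname{dist}\big(Z_n,[\mathbb E\Phi^-(\eta(X)),\mathbb E\Phi^+(\eta(X))]\big)\le\epsilon_d .$$
*If $\Phi^-=\Phi^+$, continuity need not be assumed.*

*Proof.* Let $\epsilon_d$ be the supremum of the expectation in (5.2), taken over all $\eta$ and all configurations in dimension $d$ for which both quantities in (5.1) are at most $1/d$. Compactness of the simplex, continuity of $\Phi^\pm$ and (5.2) give $\epsilon_d\to0$.

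Fix $d$ and a distribution, and let $\mu$ be the law of $X$. Partition $\mathbb R^d$ into dyadic cubes of a common side. If $\mu(Q)>0$, let $\eta^Q$ be the law of $Y$ given $X\in Q$. Compute $Z(Q)$ after dilating space so that $|Q|=n\mu(Q)$. Dilations do not affect the algorithm, so $Z_n=\sum_Q\mu(Q)Z(Q)$.

With $\eta=\eta^Q$, the second quantity in (5.1) equals
$$\frac1{\mu(Q)}\sum_a\int_Q\big|f_a-\bar f_{a,Q}\big|$$
in the original coordinates, where $\bar f_{a,Q}$ is the mean of $f_a$ on $Q$. Dyadic averages converge in $L^1$ and almost everywhere. As the mesh tends to zero, the cubes on which this quantity exceeds $1/d$ therefore have total mass tending to zero, and $\sum_Q\mu(Q)\Phi^\pm(\eta^Q)\to\mathbb E\Phi^\pm(\eta(X))$.

Keep finitely many of the other cubes, with total mass close to one. For large $n$ each of them enters the supremum defining $\epsilon_d$. The discarded cubes contribute at most a constant times their mass, since $\mathbb EZ(Q)\le1$. This proves the bound.

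Finally, let $\Phi^\pm=\Phi$ and $\eta^i\to\eta$. Take $X$ uniform on a cube of volume $n=d^{2d}$, with independent labels of law $\eta^i$. By (5.2) we can choose $d=d_i\ge i$ with $\mathbb E|Z(Q)-\Phi(\eta^i)|<1/i$. These configurations form an admissible sequence with limit $\eta$, so $\Phi(\eta^i)\to\Phi(\eta)$. ∎

## 6. Local averages in high dimensions

For the rest of the paper, fix an admissible sequence with limit $\eta$. For random functions on $Q$, write
$$\langle\varphi\rangle=\frac1{|Q|}\int_Q\varphi,\qquad\langle\varphi,\psi\rangle=\langle\varphi\psi\rangle,\qquad \varphi\approx\psi\ \text{ if }\ \mathbb E\langle|\varphi-\psi|\rangle\to0 .$$
For uniformly bounded functions, $\approx$ is convergence in probability when $z$ is uniform on $Q$. A random subset of $Q$ is *negligible* if its indicator is $\approx0$. A random scalar is $o(1)$ if it tends to zero in mean.

Let $k\le d$ be an integer, to be chosen in Lemma 6.2. Let $B(z)$ be the ball of volume $k$ centred at $z$, and put
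$$M\varphi(z)=\frac1k\int_{B(z)\cap Q}\varphi,\qquad z\in Q.$$
The operator $M$ is symmetric, and is a contraction on $L^1(Q)$ and on $L^\infty(Q)$. A ball of volume at most $2^d$ has radius at most $\sqrt d$. The points within $\sqrt d$ of $\partial Q$ make up a fraction at most $2/\sqrt d$ of $Q$. Hence $M1\approx1$, and $\langle M\varphi\rangle=\langle\varphi\rangle+o(1)$ for uniformly bounded $\varphi$.

**Lemma 6.1 (Near-positivity).** *There are $\kappa_d\to0$ such that $\langle\varphi,M\varphi\rangle\ge-\kappa_d\langle\varphi^2\rangle$ for all $\varphi\in L^2(Q)$.*

*Proof.* Extend $\varphi$ by zero. By Plancherel's theorem, it suffices to show that the characteristic function of the uniform law on a centred ball is at least $-\kappa_d$. By scaling, take the radius to be $\sqrt d$. Each one-dimensional marginal then has density proportional to $(1-x^2/d)_+^{(d-1)/2}$, which converges in $L^1$ to the standard normal density. The characteristic functions thus converge uniformly to a positive function. ∎

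Let $\nu(z)$ be the list of indices of the $k$ sample points nearest to $z$, in order of distance. For a function $F$ on such lists, let $\bar F$ be its average over the $k!$ reorderings of its argument.

**Lemma 6.2 (Neighbours come in random order).** *We can choose $k\to\infty$ so slowly that*
$$M(F\circ\nu)\approx M(\bar F\circ\nu),\qquad\text{and hence}\qquad\langle F\circ\nu\rangle=\langle\bar F\circ\nu\rangle+o(1),$$
*whenever $|F|\le k$. The function $F$ may depend arbitrarily on the sample and the phases.*

*Proof.* By a diagonal argument, it suffices to show for each fixed $k$ that
$$\mathbb E\Big\langle\sup_{|F|\le1}\big|M(F\circ\nu-\bar F\circ\nu)\big|\Big\rangle\to0. \tag{6.1}$$

Fix $i<j\le k$. Let $z^*$ be the reflection of $z$ in the hyperplane bisecting its $i$th and $j$th nearest sample points. For $y\in Q$, let $G(y)$ be the set of $z\in B(y)\cap Q$ such that $z^*\in B(y)\cap Q$ and $\nu(z^*)$ is $\nu(z)$ with entries $i$ and $j$ exchanged.

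The map $z\mapsto z^*$ is an involution of $G(y)$. It is an isometry on each piece where $\nu$ is constant, so it preserves Lebesgue measure. Exchanging arguments $i$ and $j$ of $F$ therefore changes $M(F\circ\nu)(y)$ by at most $2|(B(y)\cap Q)\setminus G(y)|/k$, uniformly over $|F|\le1$. Every permutation is a product of fewer than $k$ transpositions. So (6.1) follows once we prove
$$\mathbb P\big(y\in Q,\ z\notin G(y)\big)\to0, \tag{6.2}$$
where $z$ is uniform on $Q$ and $y$ is uniform on $B(z)$, independently of the sample.

Fix a large $V>k$, and let $B_V$ be the ball of volume $V$ centred at $z$. By (5.1), $\int_{B_V}|nf-1|\to0$ in probability, and $n\to\infty$. By the Poisson approximation of the binomial law, the sample can be coupled with a Poisson process of unit intensity so that the two agree on $B_V$ with probability tending to one.

Move $z$ to the origin, and let $\rho$ be the radius of a ball of volume one. The Poisson points, in order of distance, and the point $y$ can be written as
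$$x_l=\rho\,\Gamma_l^{1/d}\omega_l\quad(l\ge1),\qquad y=\rho\,\Gamma_0^{1/d}\omega_0 .$$
Here $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process, $\Gamma_0$ is uniform on $(0,k)$, and the $\omega_l$ are uniform unit vectors, all three ingredients being independent. The reflection of the origin in the bisector of $x_i$ and $x_j$ is
$$z^*=\frac{|x_i|^2-|x_j|^2}{|x_i-x_j|^2}\,(x_i-x_j).$$
We have $|x_i|^2-|x_j|^2=O_{\mathbb P}(\rho^2/d)$, while $|x_i-x_j|/\rho\to\sqrt2$ in probability. Hence $|z^*|=O_{\mathbb P}(\rho/d)$. There are three kinds of points to consider.

*Case 1: $x_i$ and $x_j$.* Moving from $0$ to $z^*$ exchanges their distances exactly.

*Case 2: the point $x_0=y$, and any other $x_l$ in $B_V$.* The direction $\omega_l$ is independent of $z^*$, so $z^*\cdot\omega_l=O_{\mathbb P}(\rho d^{-3/2})$. Thus $|x_l-z^*|^2=|x_l|^2\big(1+O_{\mathbb P}(d^{-3/2})\big)$, and $(|x_l-z^*|/\rho)^d-\Gamma_l\to0$ in probability.

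*Case 3: points outside $B_V$.* All of them satisfy $(|x-z^*|/\rho)^d\ge V(1-|z^*|/\rho)_+^d$. The last factor is bounded away from zero in probability, and does not depend on $V$.

The $\Gamma_l$ are distinct, $\Gamma_0<k$, and their law does not depend on $d$. Also, $z$ is at distance more than $\sqrt d$ from $\partial Q$ with probability tending to one. Letting $d\to\infty$ and then $V\to\infty$ gives (6.2). For the second assertion of the lemma, we also take $k=o(\sqrt d)$, so that the boundary layer contributes $o(1)$ even when $|F|\le k$. ∎

Fix this choice of $k$. The *local composition* of the store is
$$\lambda_a(z,t)=\frac1k\,\#\{i\in\nu(z):Y_i=a,\ T_i<t\},\qquad\lambda=\sum_a\lambda_a\le1 .$$
We usually suppress $z$.

**Lemma 6.3 (The store follows the exposure).** *For each label $a$,*
$$\sup_{t\le\infty}\big|\lambda_a(t)-\eta_aMA_a(t)\big|\approx0 .$$
*Moreover, $|S(t)\cap Q|/|Q|=\langle\lambda(t)\rangle+o(1)$ for each $t\le\infty$.*

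*Proof.* The history up to time $t$ consists of the stored points, their labels and their storage times. It determines the set
$$\mathcal X_t=\{(x,a,u\bmod1):u\le t,\ I_a(x,u)=1\},$$
whose probability under the law of (point, label, phase) is $e_t=\sum_a\int f_aA_a(\cdot,t)$.

A prescribed history occurs exactly when the stored points take their prescribed values and every other point avoids $\mathcal X_t$. Given the history, the unstored points are therefore independent, each conditioned to avoid $\mathcal X_t$. Consequently, points with label $a$ are stored with intensity
$$W_t\,nf_a(x)I_a(x,t)\,dx\,dt,\qquad W_t=\frac{n-|S(t)|}{n(1-e_t)}. \tag{6.3}$$
In the clock $e=e_t$, each unstored point has hazard rate $1/(1-e)$. In this clock, $|S|$ is the counting process of $n$ independent uniform variables on $[0,1]$, stopped at $e_\infty$. It follows that
$$\mathbb E\int_0^\infty|W_t-1|\,de_t\le\int_0^1\sqrt{\frac{e}{n(1-e)}}\,de\le\frac2{\sqrt n}. \tag{6.4}$$

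We may restrict to those $z$ with $B(z)\subset Q$. Let $w(z)=\int_{B(z)}nf$, so that $w/k\approx1$ on this set by (5.1). We make four replacements in $\lambda_a(t)$, each uniformly in $t$.

1. Count the points in $B(z)$ in place of those in $\nu(z)$. The two sets are nested, so the expected error is at most $(\sqrt w+|w-k|)/k$.
2. Replace the count by its compensator, given by (6.3). The difference is a martingale with second moment at most $w$. By Doob's inequality, the expected error is at most $2\sqrt w/k$.
3. Replace $W_t$ by $1$. By (6.4), the expected error averaged over $z$ is at most $2\sqrt n/|Q|$.
4. Replace $nf_a$ by $\eta_a$. By (3.1), the error averaged over $z$ is at most $\langle|nf_a-\eta_a|\rangle$.

All four errors tend to zero, and what remains is $\eta_aMA_a(t)$.

Steps 2–4, with $Q$ in place of $B(z)$, give $|S(t)\cap Q|/|Q|=\sum_a\eta_a\langle A_a(t)\rangle+o(1)$. By the first assertion, this is $\langle\lambda(t)\rangle+o(1)$. ∎

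Nothing in Sections 5 and 6 depends on how the store makes its predictions, so these lemmas also hold for the voting variant.

## 7. Proof of Theorem 2.1

We first treat the case where the limit $\eta$ has no noise.

**Lemma 7.1.** *If $\beta(\eta)=0$, then all three local quantities $Z(Q)$ are $o(1)$.*

*Proof.* Say $\eta_1=1$, and let $A=A_1(\cdot,\infty)$. By Lemma 6.3, $\lambda_b(\infty)\approx0$ for $b\ne1$, and $\sup_t|\lambda(t)-MA_1(t)|\approx0$. By the symmetry of $M$ and (3.1),
$$\langle A,MA\rangle=2\int_0^\infty\langle I_1(t),MA_1(t)\rangle\,dt=2\Big\langle\int_0^\infty I_1(t)\lambda(t)\,dt\Big\rangle+o(1).$$

Let $J(z,t)$ be the indicator that the first entry of $\nu(z)$ belonging to $S(t)$ exists, has label other than $1$, and was stored no earlier than $t-1$. Then $I_1\lambda\le J\lambda$. The integral $F=\int_0^\infty J\lambda\,dt$ is a function of $\nu(z)$. It is at most $k$, since each entry contributes for at most one unit of time. In a random ordering, the first stored entry is uniform among the stored entries, so
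$$\bar F=\int_0^\infty\sum_{b\ne1}\big(\lambda_b(t)-\lambda_b(t-1)\big)\,dt=\sum_{b\ne1}\lambda_b(\infty)\approx0 .$$
By Lemma 6.2, $\langle A,MA\rangle=o(1)$.

Lemma 6.1, applied to $A-\langle A\rangle$, gives $\langle A,MA\rangle\ge\langle A\rangle^2-o(1)$. Hence $\langle A\rangle=o(1)$. The local storage is then $o(1)$ by Lemma 6.3, and the local risk is $o(1)$ by (3.1) and (5.1). ∎

Now assume $\beta>0$. Let $\mathcal A=\{a:\eta_a>0\}$ and $\eta_*=\min_{a\in\mathcal A}\eta_a$. Since $|\mathcal A|\ge2$, we have $\sum_{a\in\mathcal A}I_a(t)\ge1$ for $t<1$. By Lemma 6.3,
$$\{z:\lambda(z,t)<\eta_*t/2\}\ \text{ is negligible for each }t\in(0,1]. \tag{7.1}$$
Where $\lambda(t)>0$, the prediction $h_t(z)$ is the label of the first stored entry of $\nu(z)$. With the convention $0/0=0$, Lemma 6.2 gives
$$M\mathbf 1\{h_t=a\}\approx M\Big(\frac{\lambda_a(t)}{\lambda(t)}\Big)\qquad\text{for each }t\in(0,\infty]. \tag{7.2}$$

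**Proposition 7.2.** *If $\beta>0$, then $\sup_{t\le1}|\lambda_a(t)-\beta\pi_at|\approx0$ for every $a$.*

*Proof.* For $a\notin\mathcal A$ this follows from Lemma 6.3. For such $a$, (7.1) and (7.2) also give $\mathbf 1\{h_t=a\}\approx0$ for each $t>0$.

For $a\in\mathcal A$ and $t\le1$, put
$$D_a(t)=\int_0^t\big(\mathbf 1\{h_u=a\}-\pi_a\big)\,du,\qquad U_a=MD_a .$$
Then $A_a(t)=(1-\pi_a)t-D_a(t)$. All sums below run over $\mathcal A$. Lemma 6.3 and the identity $\sum_a\pi_a=1$ give, respectively,
$$\sup_{t\le1}\big|\lambda_a(t)-\beta\pi_at+\eta_aU_a(t)\big|\approx0,\qquad\sum_aU_a(t)\approx0. \tag{7.3}$$

Consider the energy
$$\mathcal E(t)=\frac12\sum_a\frac{\langle D_a(t),MD_a(t)\rangle}{\pi_a}.$$
It is Lipschitz in $t$, with $\mathcal E(0)=0$. By (7.2) and the symmetry of $M$, for fixed $t\in(0,1)$,
$$\mathcal E'(t)=\sum_a\frac{\langle M(\mathbf 1\{h_t=a\}-\pi_a),D_a\rangle}{\pi_a}
=\Big\langle\sum_a\frac{U_a}{\pi_a}\Big(\frac{\lambda_a}\lambda-\pi_a\Big)\Big\rangle+o(1).$$
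By (7.3), $\lambda_a-\pi_a\lambda\approx-\eta_aU_a+\pi_a\sum_b\eta_bU_b$. Since $\eta_a/\pi_a=\beta+\eta_a$, we get
$$\sum_a\frac{U_a}{\pi_a}(\lambda_a-\pi_a\lambda)\approx-\sum_a(\beta+\eta_a)U_a^2+\Big(\sum_aU_a\Big)\Big(\sum_b\eta_bU_b\Big)\approx-\sum_a(\beta+\eta_a)U_a^2 .$$
Outside a negligible set, $\eta_*t/2\le\lambda\le1$. Dividing by $\lambda$ there gives
$$\mathcal E'(t)\le-\beta\sum_a\langle U_a(t)^2\rangle+o(1).$$

All terms are uniformly bounded, so we may integrate over $t\in(0,1)$. Lemma 6.1 gives $\mathcal E(1)\ge-o(1)$, and therefore $\int_0^1U_a(t)^2\,dt\approx0$. Each $U_a$ is $1$-Lipschitz in $t$ and vanishes at $t=0$, so
$$\sup_{t\le1}|U_a|^3\le3\int_0^1U_a^2\,dt\approx0.$$
The proposition now follows from (7.3). ∎

*Proof of Theorem 2.1.* By Lemma 6.3, Lemma 7.1 and Proposition 7.2, we have $|S(1)\cap Q|/|Q|=\beta(\eta)+o(1)$ along every admissible sequence with limit $\eta$. Apply Lemma 5.2. ∎

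## 8. Proof of Theorem 2.3

By Proposition 4.1 and Lemmas 5.2 and 7.1, it suffices to show that the local storage and risk tend in mean to $\sigma(\eta)$ and $g(\eta)$ when $\beta>0$. Let $s_a$ solve (3.2). We first follow any fixed number of passes, and then show that the remaining passes store almost nothing.

**Claim 1:** *For each finite $t$, we have $\delta(t):=\sup_{u\le t}\sum_a|\lambda_a(u)-s_a(u)|\approx0$.*

For $t\le1$ this is Proposition 7.2. Fix a non-integer $t>1$, and let $\tau=t-\lfloor t\rfloor$. By (7.1), outside a negligible set some entry of $\nu(z)$ belongs to $S(\tau)$. There $I_a(z,t)$ is a function of $\nu(z)$.

We compute its average over orderings. Let $u$ be one of $\tau,\tau+1,\dots,t$, and condition on the relative order of the entries in $S(u-1)$. Each entry in $S(u)\setminus S(u-1)$ is then the first entry in $S(u)$ with probability $1/(k\lambda(u))$. Given that the earlier predictions at this phase were all $a$, the prediction at time $u$ thus differs from $a$ with probability $\theta_a(u)$, computed from $\lambda$. The average is therefore $\Psi_a(t;\lambda)$, which we set to zero where $\lambda(\tau)=0$. Lemma 6.2 gives
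$$MI_a(t)\approx M\Psi_a(t;\lambda). \tag{8.1}$$

The values of $\theta_a(u)$ computed from $\lambda$ and from $s$ lie in $[0,1]$ and differ by at most $3\delta(u)/s(u)$. Hence, where $\lambda(\tau)>0$,
$$|\Psi_a(t;\lambda)-\Psi_a(t;s)|\le\frac{3\delta(1)}{\beta\tau}+\frac{3t}\beta\,\delta(t). \tag{8.2}$$

Let $\Delta(t)=\limsup\mathbb E\langle\delta(t)\rangle$, taken along the admissible sequence, so that $\Delta(1)=0$. Lemma 6.3, the reverse Fatou lemma, (8.1) and (8.2) give
$$\Delta(t)\le\sum_a\eta_a\int_1^t\limsup\mathbb E\big\langle|MI_a(u)-\Psi_a(u;s)|\big\rangle\,du\le\int_1^t\frac{3u}\beta\,\Delta(u)\,du .$$
Grönwall's inequality shows that $\Delta\equiv0$, which proves Claim 1.

**Claim 2:** *Let $v_a(T)=\limsup\mathbb E\langle\lambda_a(\infty)-\lambda_a(T)\rangle$. Then $v_a:=\lim_{T\to\infty}v_a(T)=0$ for every $a$.*

Let $T\ge1$. Suppose that $\lambda(z,T)>0$ and $A_a(z,\infty)>A_a(z,T+1)$. Then $h_t(z)\ne a=h_{t-1}(z)$ for some $t>T+1$. So some entry of $\nu(z)$ in $S(\infty)\setminus S(T)$ has label other than $a$ and precedes every entry in $S(T)$.

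In a random ordering this event has probability
$$\frac{\xi}{\lambda(T)+\xi},\qquad\text{where }\ \xi=\sum_{b\ne a}\big(\lambda_b(\infty)-\lambda_b(T)\big).$$
By Claim 1, $\lambda(T)\approx s(T)\ge\beta$. Lemmas 6.2 and 6.3, (3.1) and Jensen's inequality now give
$$v_a(T+1)\le\eta_a\,\frac{\sum_{b\ne a}v_b(T)}{\beta+\sum_{b\ne a}v_b(T)} .$$

Let $T\to\infty$, and put $v=\sum_av_a$. We obtain
$$v_a(\beta+v-v_a)\le\eta_a(v-v_a),\qquad\text{that is,}\qquad v_a\le\pi_av-\frac{v_a(v-v_a)}{\beta+\eta_a}. \tag{8.3}$$
Sum the second form over $a$. Since $\sum_a\pi_a=1$, we get $v_a(v-v_a)=0$ for every $a$. By the first form, $v_a>0$ would force $v-v_a>0$. Hence all $v_a$ vanish, which proves Claim 2.

Together the claims give $\lambda_a(\infty)\approx s_a(\infty)$. By Lemma 6.3, the local storage is $\sigma(\eta)+o(1)$. By (7.2) with $t=\infty$, we have $\langle\mathbf 1\{h_\infty=a\}\rangle=s_a(\infty)/\sigma+o(1)$. By (5.1), the local risk is then $g(\eta)+o(1)$. ∎

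## 9. Proof of Theorem 2.5

Write $\ell=2j-1$, so that $\gamma=j/(j+1)$. By symmetry, let $\eta=(1-p,p)$ with $p\le1/2$. By Lemma 5.2, it suffices to show that the local storage and risk lie between $cp^\gamma-o(1)$ and $Cp^\gamma+o(1)$. The constants implied by $\asymp$ and $O(\cdot)$ below depend only on $\ell$.

*Case 1: $p=0$.* A vote can change from $1$ to $2$ only if a newly stored point with label $2$ is among the $\ell$ voters. Repeat the proof of Lemma 7.1, now letting $J$ indicate that one of the first $\ell$ stored entries of $\nu(z)$ has label $2$ and was stored no earlier than $t-1$. Then $F\le k$ and $\bar F\le\ell\lambda_2(\infty)\approx0$. Times with fewer than $\ell$ stored entries contribute at most $\ell/k$ to $\int I_1\lambda\,dt$. Both local quantities are therefore $o(1)$.

*Case 2: $p>0$.* Let $b(x)=\mathbb P(\mathrm{Bin}(\ell,x)\ge j)$. This function is strictly increasing on $[0,1]$, with $b(1/2)=1/2$ and $x^j\le b(x)\le2^\ell x^j$. Let $x_0\in(0,1/2]$ be the unique solution of
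$$x_0(1-p)\,b(x_0)=(1-x_0)\,p\,\big(1-b(x_0)\big),$$
and put $m=b(x_0)\le1/2$. Then $p/4\le x_0m\le2p$, so $x_0\asymp p^{1/(j+1)}$ and $m\asymp p^\gamma$.

Statement (7.1) holds as before. Since $k\to\infty$, drawing $\ell$ stored entries without replacement is asymptotically the same as drawing them with replacement. So (7.2) becomes
$$M\mathbf 1\{h_t=2\}\approx M\,b\big(\lambda_2(t)/\lambda(t)\big). \tag{9.1}$$

*The first pass.* For $t\le1$, put $D(t)=\int_0^t(\mathbf 1\{h_u=2\}-m)\,du$ and $U=MD$. By Lemma 6.3, uniformly in $t\le1$,
$$\lambda_1\approx(1-p)(mt+U),\qquad\lambda_2\approx p\big((1-m)t-U\big).$$
For fixed $t$, the resulting expression for $\lambda_2/\lambda$ is a strictly decreasing function $\chi_t(U)$ of $U\in[-mt,(1-m)t]$, with $\chi_t(0)=x_0$. By (9.1) and Lemma 6.1,
$$-o(1)\le\tfrac12\langle D(1),MD(1)\rangle=\int_0^1\big\langle\big(b(\chi_t(U))-m\big)U\big\rangle\,dt+o(1).$$
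The function $(b(\chi_t(U))-m)U$ is continuous for $t>0$ and is negative unless $U=0$. Hence $\int_0^1U^2\,dt\approx0$, and as before $\sup_{t\le1}|U|\approx0$. Thus
$$\lambda_1(1)\approx(1-p)m\ge m/2,\qquad\lambda_2(1)\approx p(1-m)\ge p/2. \tag{9.2}$$

*Upper bounds.* Let $S'$ consist of the points of $S(1)$ with label $1$ and the points of $S(\infty)$ with label $2$. Removing points with label $1$, or adding points with label $2$, cannot turn a vote for $2$ into a vote for $1$. So if $h_t(z)=2$ for some $t\ge1$, then $S'$ also votes for $2$ at $z$.

Up to a term $\approx0$ we have $\lambda_2(\infty)\le p$. By (9.2), the proportion of label $2$ among the entries of $\nu(z)$ in $S'$ is then at most $2x_0$, again up to a term $\approx0$. Lemma 6.2 gives
$$\big\langle\mathbf 1\{h_t=2\text{ for some }t\ge1\}\big\rangle\le b(2x_0)+o(1)\le4^\ell m+o(1).$$
The local risk is therefore at most $p+4^\ell m+o(1)$. Also $\langle A_1(\infty)\rangle\le m+4^\ell m+o(1)$, so by Lemma 6.3 the local storage is at most $p+(1+4^\ell)m+o(1)$. Both bounds are $O(p^\gamma)+o(1)$.

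*Lower bounds.* By (9.2), the local storage is at least $m/2-o(1)$. Put $\tilde\lambda=\max\{\lambda(\infty),p/2\}$, so that $\tilde\lambda\approx\lambda(\infty)$. By (9.1), (9.2) and Jensen's inequality, the local risk is at least
$$\frac12\Big\langle\Big(\frac{p}{2\tilde\lambda}\Big)^j\Big\rangle-o(1)\ge\frac12\Big(\frac{p}{2\langle\tilde\lambda\rangle}\Big)^j-o(1).$$
The storage bound gives $\langle\tilde\lambda\rangle\le Cp^\gamma+o(1)$. Since $j(1-\gamma)=\gamma$, the local risk is at least $cp^\gamma-o(1)$. ∎

## References

[1] D. W. Aha, D. Kibler and M. K. Albert. Instance-based learning algorithms. *Machine Learning*, 6:37–66, 1991.

[2] E. Christiansen. An upper bound on prototype set size for condensed nearest neighbor. arXiv:1309.7676, 2013.

[3] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 13:21–27, 1967.

[4] S. Dasgupta and G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.

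[5] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] A. Flores-Velazco and D. Mount. Guarantees on nearest-neighbor condensation heuristics. arXiv:1904.12142, 2019.

[7] L.-A. Gottlieb, A. Kontorovich and P. Nisnevitch. Near-optimal sample compression for nearest neighbors. *NeurIPS*, 2014.

[8] L.-A. Gottlieb, T. Sharabi and R. Weiss. Weighted distance nearest neighbor condensing. arXiv:2310.15951, 2023.

[9] L. Györfi and R. Weiss. Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.*, 22, 2021.

[10] S. Hanneke, A. Kontorovich, S. Sabato and R. Weiss. Universal Bayes consistency in metric spaces. *Ann. Statist.*, 49, 2021.

[11] P. E. Hart. The condensed nearest neighbor rule. *IEEE Trans. Inform. Theory*, 14:515–516, 1968.

[12] C. M. Newman, Y. Rinott and A. Tversky. Nearest neighbors and Voronoi regions in certain point processes. *Adv. Appl. Probab.*, 15, 1983.

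[13] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proc. Symposium on the Mathematical Theory of Automata*, 1962.

[14] F. M. de Oliveira Filho and F. Vallentin. Fourier analysis, linear programming, and densities of distance avoiding sets in $\mathbb R^n$. *J. Eur. Math. Soc.*, 12, 2010.

[15] M. D. Penrose. The random minimal spanning tree in high dimensions. *Ann. Probab.*, 24, 1996.

[16] A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.*, 33, 2005.

[17] N. C. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 5, 1995.
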